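# A Reservoir Transfer Algorithm for Constrained Density Functional Theory with Basis-Independent Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained density functional theory (CDFT) minimizes the Kohn–Sham energy over orthonormal orbitals with prescribed charges or magnetic moments. These constraints are nonconvex, and they degenerate for separated fragments with integer charges. The existing convergence theory gives approximate Karush–Kuhn–Tucker (KKT) points in a fixed basis, under an eigengap assumption on the iterates. In this paper, we show that one condition on the data suffices: the prescribed values lie in the interior of the attainable set. For local density approximations with arbitrary bounded weights, we construct a deterministic single-loop algorithm whose KKT residuals tend to zero from every initial guess, with explicitly bounded multipliers. It reaches stationarity $\varepsilon$ and feasibility $\varepsilon^2$ in $\mathcal O(\varepsilon^{-2})$ iterations, uniformly over all sufficiently rich Galerkin spaces and in the continuum. The condition is sharp: for independent continuous charge weights and any other target, no KKT point exists. In a fixed basis with $m$ constraints, we prove convergence under Slater's condition shifted by $m$ eigenvalues. Under the same condition, two safeguards make the level-shifted double-loop method of Wu and Van Voorhis globally convergent.

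## 1 Introduction

Kohn–Sham density functional theory computes electronic ground states by minimizing an energy over orthonormal orbitals. CDFT [11, 15] reaches charge-transfer, charge-localized and noncollinear magnetic states by also prescribing finitely many weighted integrals of the spin density. For $N$ electrons in a connected open set $\Omega\subset\mathbb R^3$, with spinor orbitals $x_i\in H^1_0(\Omega;\mathbb R^2)$, the problem is

$$
\inf_{X=(x_1,\dots,x_N)}E(X)\quad\text{s.t.}\quad\int_\Omega x_i\cdot x_{i'}=\delta_{ii'},\qquad\sum_{i=1}^N\int_\Omega x_i\cdot w_jx_i=b_j,\quad j=1,\dots,m.\tag{1.1}
$$

The weights $w_j$ are bounded functions with values in the symmetric $2\times2$ matrices. We call $b\in\mathbb R^m$ *attainable* if (1.1) has a feasible point. In an orthonormal basis of size $n$, the problem becomes

$$
\min_{X\in\mathbb R^{n\times p}}f(XX^\top)\quad\text{s.t.}\quad X^\top X=I_p,\qquad\operatorname{Tr}(X^\top W_jX)=b_j,\quad j=1,\dots,m.\tag{1.2}
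$$

Quadratic penalty methods [19] generally leave a constraint error. The double-loop method of Wu and Van Voorhis [23] is standard in electronic structure codes, but it can oscillate when the effective Hamiltonian has a small gap. Su, Hu, Liu and Hu [22] documented both difficulties. They proposed a damped splitting algorithm, DASSP, and proved the first convergence theorem for (1.2). It gives the KKT conditions up to an error that depends on the damping. It assumes a uniform eigengap along the iterates and a globally Lipschitz $\nabla f$; the latter fails for local exchange at vanishing density.

General optimization theory does not close this gap. Feasibility under linear equations and inequalities in $XX^\top$ is NP-hard [16]. Guarantees of reaching feasible KKT points typically assume a uniform linear independence constraint qualification (LICQ) [13], a Polyak–Łojasiewicz inequality for the constraint violation [14], or intrinsic transversality [24]. These conditions can fail already for two separated fragments (Example 4.1).

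**Contributions.** We prove the following results.

- We propose a single-loop algorithm that selects its own penalty parameter and stepsize. For every target in the interior of the attainable set, its KKT residuals for (1.1) vanish from every initial guess. It needs $\mathcal O(\varepsilon^{-2})$ iterations, the order known for gradient descent when $m=0$ [6], with a constant independent of the basis (Theorem 4.1). No LICQ, eigengap or feasible starting point is assumed.
- We show that the hypothesis is also necessary for charge constraints. At interior targets, every local minimizer has an explicitly bounded multiplier. At all other targets there is no KKT point (Theorem 4.2).
- For (1.2) with arbitrary symmetric matrices, we give a spectral criterion under which both the new algorithm and a safeguarded double-loop method converge from every initial guess (Theorem 4.3). The eigenvalue shift in this criterion is asymptotically optimal up to a factor of two.

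The main tool is a rotation of one occupied orbital toward an unoccupied orbital taken from a fixed finite-dimensional *reservoir*. We choose it so that all $m$ constraint values move along a straight segment, which is the same for both directions of rotation. The free sign removes the first-order energy cost. The remaining cost is bounded uniformly over all states, because the kinetic energy of the depleted orbital enters with a favorable sign.

**Literature review related to degenerate constraints.** Cancelling cross terms by orthogonality is familiar from the convexity of the joint essential numerical range [18]. Arutyunov [3] uses negative curvature on the kernel of a degenerate Jacobian to obtain multipliers and square-root error bounds near abnormal points. Related dimension counts appear in Burer–Monteiro theory [7, 10]. What we add is a global and constructive form of this mechanism for CDFT, with an energy cost independent of the state and the basis.

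Our descent step is the classical linearized exact-penalty step [12]. The analysis in [9] gives $\mathcal O(\varepsilon^{-2})$ complexity for such steps if the penalty parameter stays bounded, and it allows termination at infeasible critical points. We prove the boundedness and exclude those points. Level shifting is due to [21] and was analyzed without density constraints in [8, 17]; the latter uses a Łojasiewicz argument, as we do. The local response theory of CDFT multipliers is studied in [20].

**Organization.** Section 2 develops the algorithm, and Section 3 analyzes it. Section 4 applies the analysis to (1.1) and (1.2) and discusses sharpness. Section 5 concludes. The energy estimates are proved in Appendix A.

**Notation.** Euclidean norms are denoted by $|\cdot|$. Eigenvalues are listed in *increasing* order. For tuples $X,Y$ in a Hilbert space, $X^\top Y$ is the matrix $(\langle x_i,y_j\rangle)$, and $\|X\|^2=\sum_i\|x_i\|^2$. The letter $C$ denotes constants that may change from line to line.

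## 2 Algorithmic developments

We treat (1.1) and (1.2) together. Let $\mathcal V\subset\mathcal H$ be real Hilbert spaces with $\|u\|\le\|u\|_{\mathcal V}$, where unlabelled norms and inner products are those of $\mathcal H$. For (1.2), $\mathcal V=\mathcal H=\mathbb R^n$. For (1.1), $p=N$, $\mathcal H=L^2(\Omega;\mathbb R^2)$, and $\mathcal V$ is any closed subspace of $H^1_0(\Omega;\mathbb R^2)$.

Let $W_1,\dots,W_m$ be bounded self-adjoint operators on $\mathcal H$, and write $W(\nu)=\sum_j\nu_jW_j$. After rescaling the constraints, we may assume $\|W(\nu)\|\le|\nu|$. Define

$$
\mathrm{St}=\{X\in\mathcal V^p:X^\top X=I_p\},\qquad a(u)=(\langle u,W_ju\rangle)_{j=1}^m,\qquad c(X)=\sum_{i=1}^pa(x_i)-b.
$$

Then $|a(u)|\le\|u\|^2$. The problem is to minimize $E$ on $\mathrm{St}$ subject to $c(X)=0$. We use the merit function

$$
\Psi_M(X)=E(X)+M|c(X)|.
$$

Let $\mathcal T_X=\{D\in\mathcal V^p:X^\top D=0\}$, and let $J_XD=(2\operatorname{Tr}X^\top W_jD)_j$ be the derivative of $c$. The projected gradient $G(X,\mu)\in\mathcal T_X$ of the Lagrangian is defined by

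$$
\langle G(X,\mu),D\rangle_{\mathcal V}=E'(X)D+\mu\cdot J_XD\qquad\text{for all }D\in\mathcal T_X.
$$

It is affine in $\mu$. For (1.1), it is a gradient preconditioned by $1-\Delta$.

**Definition 2.1.** Let $\mathcal R\subset\mathcal V$ be a subspace of finite dimension at least $p+m+1$. Let $\lambda_i^{\mathcal R}(\nu)$ be the eigenvalues of the compression of $W(\nu)$ to $\mathcal R\subset\mathcal H$. We call $\mathcal R$ a *reservoir* if its *margin*

$$
\gamma:=\min_{|\nu|=1}\Big(\frac{\nu\cdot b}{p}-\lambda^{\mathcal R}_{p+m+1}(\nu)\Big)
$$

is positive. We write $K=\max\{\|v\|_{\mathcal V}:v\in\mathcal R,\ \|v\|=1\}$.

Lemma 4.2 will show that (1.1) has a reservoir exactly when $b$ is an interior target. Given a reservoir, each iteration consists of three updates.

**$Y$-update (transfer step).** Let $X\in\mathrm{St}$. If $c(X)=0$, set $Y=X$. Otherwise put $\nu=c(X)/|c(X)|$. Let $u\in\mathbb R^p$ be a unit eigenvector for the largest eigenvalue of $X^\top W(\nu)X$, and put $x=Xu$. Choose

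$$
v\in\operatorname{argmin}\big\{\langle v,W(\nu)v\rangle:\ v\in\mathcal R,\ \|v\|=1,\ X^\top v=0,\ \langle v,W_jx\rangle=0\ \text{for all }j\big\}.\tag{2.1}
$$

This is an eigenvalue problem of size at most $\dim\mathcal R$. For $t\in[0,1]$, define

$$
X^\pm(t)=X+\big((\sqrt{1-t}-1)\,x\pm\sqrt t\,v\big)u^\top.\tag{2.2}
$$

Up to a rotation of the columns, this replaces the orbital $x$ by $\sqrt{1-t}\,x\pm\sqrt t\,v$. Hence $X^\pm(t)\in\mathrm{St}$. Set

$$
d=a(v)-a(x),\qquad\kappa=-\nu\cdot d,\qquad t=\min\{1,\ \kappa|c(X)|/|d|^2\},\tag{2.3}
$$

and let $Y$ be whichever of $X^\pm(t)$ has the lower energy.

**$M$-update.** Keep the current $M$, or double it as often as needed, so that

$$
E(Y)-E(X)\le\tfrac12M\big(|c(X)|-|c(Y)|\big).\tag{2.4}
$$

**$(\mu,X)$-update (descent step).** For the current stepsize $\eta$, compute

$$
\mu\in\operatorname*{argmax}_{|\mu|\le M}\Big\{\mu\cdot c(Y)-\frac\eta2\|G(Y,\mu)\|_{\mathcal V}^2\Big\},\quad D=-\eta G(Y,\mu),\quad X_{\rm new}=(Y+D)(I+D^\top D)^{-1/2}.\tag{2.5}
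$$

The first problem maximizes a concave quadratic over a ball in $\mathbb R^m$, and any maximizer may be used. The step is accepted if

$$
\Psi_M(X_{\rm new})\le\Psi_M(Y)-\frac\eta2\|G(Y,\mu)\|_{\mathcal V}^2.\tag{2.6}
$$

Otherwise $\eta$ is halved and (2.5) is repeated. We will see that the total number of halvings is bounded.

> **Algorithm 1: Reservoir transfer algorithm.**
>
> **Input:** a reservoir $\mathcal R$ and any $X^{(0)}\in\mathrm{St}$. Set $M_{-1}=\eta_{-1}=1$.
>
> **For** $k=0,1,2,\dots$:
> 1. Compute $Y^{(k)}$ from $X^{(k)}$ by the transfer step.
> 2. Obtain $M_k$ from $M_{k-1}$ by (2.4).
> 3. Starting from $\eta_{k-1}$, obtain $\eta_k$, $\mu^{(k)}$ and $X^{(k+1)}$ by (2.5)–(2.6).
>
> **Output:** the pairs $(Y^{(k)},\mu^{(k)})$.

## 3 Convergence analysis

In this section, we show that the KKT residuals of Algorithm 1 tend to zero.

**Definition 3.1.** A pair $(X,\mu)\in\mathrm{St}\times\mathbb R^m$ is an *$\varepsilon$-KKT pair* if $\|G(X,\mu)\|_{\mathcal V}\le\varepsilon$ and $|c(X)|\le\varepsilon$. For $\varepsilon=0$, we call it a *KKT pair* and call $X$ a *KKT point*.

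For (1.2), $G(X,\mu)=2(I-XX^\top)(\nabla f(XX^\top)+W(\mu))X$. An $\varepsilon$-KKT pair therefore gives an $\varepsilon$-approximate KKT point in the sense of [22].

**Assumption 3.1.**

- **(A1)** $E$ is $C^1$ on $\mathcal V^p$, and $E(XQ)=E(X)$ for orthogonal $Q$. On each centered ball of radius $R$, both the norm and the Lipschitz constant of $E'$ are at most some $L(R)$. After adding a constant to $E$, we have $E(X)\ge\frac14\|X\|_{\mathcal V}^2$ on $\mathrm{St}$.
- **(A2)** $\mathcal R$ is a reservoir with margin $\gamma$.
- **(A3)** There is $\Gamma>0$ such that $\min_\pm E(X^\pm(t))\le E(X)+\Gamma t$ for all $X\in\mathrm{St}$, all $t\in[0,1]$, and all unit vectors $u\in\mathbb R^p$ and $v\in\mathcal R$ with $X^\top v=0$.

*Remark 3.1.* None of these conditions refers to the iterates. Section 4 verifies (A1) and (A3) for both models. The additive constant in (A1) does not affect the algorithm.

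Throughout this section, Assumption 3.1 is in force, and

$$
q=\frac{\gamma^2}{12p},\qquad M_*=\frac{2\Gamma}{\gamma},\qquad\bar M=\max\{1,4M_*\}.
$$

We first show that the transfer step contracts the constraint violation at a bounded price.

**Lemma 3.1.** *The transfer step is well defined for every $X\in\mathrm{St}$. With $\delta=|c(X)|-|c(Y)|$, it satisfies*

$$
\delta\ge q|c(X)|,\qquad E(Y)-E(X)\le M_*\delta,\qquad\|Y-X\|_{\mathcal V}\le(\|X\|_{\mathcal V}+K)\sqrt{2\delta/\gamma}.\tag{3.1}
$$

*Proof.* Assume $c:=c(X)\ne0$. By (A2), $\nu'\cdot b\ge-p(1-\gamma)$ for all unit vectors $\nu'$. Thus $\gamma\le1$, $|b|\le p$ and $|c|\le2p$.

The orthogonality conditions in (2.1) define a subspace of codimension at most $p+m$ in $\mathcal R$. It meets the span of the lowest $p+m+1$ eigenvectors of the compression nontrivially. Hence $v$ exists, and

$$
\langle v,W(\nu)v\rangle\le\lambda_{p+m+1}^{\mathcal R}(\nu)\le\frac{\nu\cdot b}{p}-\gamma.
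$$

On the other hand,

$$
\langle x,W(\nu)x\rangle\ge\frac1p\operatorname{Tr}X^\top W(\nu)X=\frac{\nu\cdot b+|c|}{p}.
$$

Therefore $\gamma\le\kappa\le|d|\le2$.

Since $\langle v,W_jx\rangle=0$ for all $j$, both signs give the exact identity

$$
c(X^\pm(t))=c+td.
$$

By (2.3), $t|d|^2\le\kappa|c|$, and so $t\kappa\le|c|$. It follows that

$$
|c+td|^2\le|c|^2-t\kappa|c|\le(|c|-t\kappa/2)^2,
$$

which gives $\delta\ge\gamma t/2$.

Moreover, $t\ge\min\{1,\gamma|c|/4\}\ge\gamma|c|/(4p)$. This proves the first inequality. The second follows from (A3) and $t\le2\delta/\gamma$. The third follows from $\|Y-X\|_{\mathcal V}\le t\|x\|_{\mathcal V}+\sqrt tK$. ∎

Next, we turn to the descent step. Its analysis needs no lower bound on the singular values of $J_Y$.

**Lemma 3.2.** *Let $Y\in\mathrm{St}$, $\|Y\|_{\mathcal V}\le R$ and $0<M\le\bar M$. The step (2.5) satisfies $\|X_{\rm new}-Y\|_{\mathcal V}\le(R+1)\|D\|_{\mathcal V}$. Moreover, (2.6) holds whenever*

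$$
\eta\le\eta_*:=\frac1{2\,(L(R+1)+2\bar M)(R+1)^2}.
$$

*Proof.* Write $G=G(Y,\mu)$, $c=c(Y)$ and $L=L(R+1)$. The gradient of the objective in (2.5) is $c+J_YD$. Optimality over the ball therefore gives $\mu\cdot(c+J_YD)=M|c+J_YD|$. Consequently,

$$
E'(Y)D+M|c+J_YD|=\langle G,D\rangle_{\mathcal V}+\mu\cdot c\le-\eta\|G\|_{\mathcal V}^2+M|c|.\tag{3.2}
$$

Put $S=(I+D^\top D)^{-1/2}$ and $Z=X_{\rm new}-Y$. In the spectral norm, $\|S\|_2\le1$ and $\|S-I\|_2\le\min\{1,\|D\|^2/2\}\le\|D\|$. The identities $Z=Y(S-I)+DS$ and $Z-D=(Y+D)(S-I)$ give the first claim. When $\|D\|_{\mathcal V}\le1$, we also obtain

$$
\|X_{\rm new}\|_{\mathcal V}\le R+1,\qquad\|Z-D\|_{\mathcal V}\le\tfrac12(R+1)\|D\|_{\mathcal V}^2.
$$

This case applies for $\eta\le\eta_*$, because $\|G\|_{\mathcal V}\le L+2\bar MR$. By (A1) and the identity $c(Y+Z)=c+J_YZ+\sum_ia(z_i)$,

$$
\begin{aligned}
E(X_{\rm new})&\le E(Y)+E'(Y)D+L\,(R+1)^2\|D\|_{\mathcal V}^2,\\
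|c(X_{\rm new})|&\le|c+J_YD|+2(R+1)^2\|D\|_{\mathcal V}^2.
\end{aligned}
$$

Combining these with (3.2) yields

$$
\Psi_M(X_{\rm new})\le\Psi_M(Y)-\eta\Big(1-\frac{\eta}{2\eta_*}\Big)\|G\|_{\mathcal V}^2.\qquad∎
$$

The two lemmas imply feasibility and the existence of multipliers, which [22] secures through its blanket assumption.

**Corollary 3.1.** *For every $X\in\mathrm{St}$, there is a feasible $\hat X$ with*

$$
E(\hat X)\le\Psi_{M_*}(X),\qquad\|\hat X-X\|_{\mathcal V}\le C|c(X)|^{1/2},
$$

*where $C$ is uniform on sublevel sets of $E$. The constrained infimum equals $\inf_{\mathrm{St}}\Psi_{M_*}$. Every constrained local minimizer is a KKT point with a multiplier satisfying $|\mu|\le M_*$.*

*Proof.* Iterate the transfer step alone. By (3.1), the energies never exceed $\Psi_{M_*}(X)$, so the iterates are bounded. After $j$ steps, the violation is at most $(1-q)^j|c(X)|$. The next step therefore has length at most $C(1-q)^{j/2}|c(X)|^{1/2}$. Thus the iterates converge in $\mathcal V^p$ to a point $\hat X$ with the stated properties, and the two infima agree.

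Let $X^\star$ be a constrained local minimizer. If $X$ is close to $X^\star$, then so is $\hat X$, and $E(X^\star)\le E(\hat X)\le\Psi_{M_*}(X)$. Hence $X^\star$ is a local minimizer of $\Psi_{M_*}$ on $\mathrm{St}$. Apply Lemma 3.2 at $X^\star$ with $M=M_*$ and sufficiently small $\eta$. Then (2.6) forces $G(X^\star,\mu)=0$. ∎

For convergence of the whole sequence, we use the Kurdyka–Łojasiewicz inequality in the following form ([4] and [5, Lemma 6]). Let $\ell$ be a proper lower semicontinuous function on a Euclidean space, definable in an o-minimal structure, and equal to $\ell^\star$ on a compact set. Then there is a continuous concave function $\varphi$ on some interval $[0,\varepsilon_0)$, with $\varphi(0)=0$ and a positive continuous derivative on $(0,\varepsilon_0)$, such that

$$
\varphi'(\ell(z)-\ell^\star)\operatorname{dist}(0,\partial\ell(z))\ge1\tag{3.3}
$$

for all $z$ near that set with $0<\ell(z)-\ell^\star<\varepsilon_0$. Definable functions include finite expressions in powers, logarithms and exponentials.

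We now state the general convergence result.

**Theorem 3.1.** *Let $X^{(0)}\in\mathrm{St}$ be arbitrary. Put $\Theta_0=E(X^{(0)})+|c(X^{(0)})|$ and $R=2\sqrt{\bar M\Theta_0}$, and take $\eta_*$ from Lemma 3.2.*

1. *Algorithm 1 satisfies $|\mu^{(k)}|\le M_k\le\bar M$, $\eta_k\ge\eta_*/2$, and*
$$
\sum_{k=0}^\infty\Big(\|G(Y^{(k)},\mu^{(k)})\|_{\mathcal V}^2+|c(Y^{(k)})|\Big)\le C_0:=\Theta_0\Big(\frac{4\bar M}{\eta_*}+\frac2q\Big).\tag{3.4}
$$
*In particular, both residuals tend to zero. One of the first $\lceil C_0\varepsilon^{-2}\rceil$ pairs satisfies $\|G\|_{\mathcal V}\le\varepsilon$ and $|c|\le\varepsilon^2$.*

2. *If $\mathcal V$ is finite-dimensional, the pairs are bounded and each accumulation point is a KKT pair. If $E$ is also definable, then $X^{(k)}$ and $Y^{(k)}$ converge to a single KKT point.*

*Proof.* (1) Write $\delta_k=|c(X^{(k)})|-|c(Y^{(k)})|$ and $G_k=G(Y^{(k)},\mu^{(k)})$. By (3.1), the test (2.4) holds whenever $M\ge2M_*$. Hence $M_k\le\bar M$.

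Define the surrogate sequence

$$
\Theta_k=\frac{E(X^{(k)})}{M_{k-1}}+|c(X^{(k)})|.
$$

Since $E\ge0$ on $\mathrm{St}$ and $M_k\ge M_{k-1}$, the test (2.4) gives

$$
\frac{\Psi_{M_k}(Y^{(k)})}{M_k}\le\Theta_k-\frac{\delta_k}2.
$$

Suppose inductively that $\Theta_k\le\Theta_0$ and $\eta_{k-1}\ge\eta_*/2$. Then $X^{(k)}$ and $Y^{(k)}$ have energy at most $\bar M\Theta_0$, and hence norm at most $R$. By Lemma 3.2, the descent step is accepted with some $\eta_k\ge\eta_*/2$. Therefore

$$
\Theta_{k+1}\le\Theta_k-\frac{\delta_k}2-\frac{\eta_*}{4\bar M}\|G_k\|_{\mathcal V}^2.
$$

This closes the induction. Summing over $k$ and using $\delta_k\ge q|c(X^{(k)})|\ge q|c(Y^{(k)})|$ proves (3.4).

(2) The first assertion follows from (1) and the continuity of $G$. For the second, note that $M_k$ equals a constant $M$ for all large $k$. We consider only such $k$. The values $\Psi_M(X^{(k)})$ decrease to a limit $\Psi^\star$. Put

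$$
e_k=\Psi_M(X^{(k)})-\Psi^\star,\qquad s_k=(e_k-e_{k+1})^{1/2}.
$$

By (2.4) and (2.6), $s_k^2\ge M\delta_k/2+\eta_k\|G_k\|_{\mathcal V}^2/2$. Lemmas 3.1 and 3.2 then give

$$
|c(Y^{(k)})|^{1/2}+\|G_k\|_{\mathcal V}+\|Y^{(k)}-X^{(k)}\|_{\mathcal V}+\|X^{(k+1)}-Y^{(k)}\|_{\mathcal V}\le Cs_k.\tag{3.5}
$$

Let $\ell(X,\mu)=E(X)+\mu\cdot c(X)$ on $\mathrm{St}\times\mathbb R^m$, extended by $+\infty$, and write $\ell_k=\ell(Y^{(k)},\mu^{(k)})$. Then $\ell_k\to\Psi^\star$, so $\ell=\Psi^\star$ on the compact set of accumulation points.

A tangent vector to $\mathrm{St}$ at $X$ is the sum of an element of $\mathcal T_X$ and a vector $XA$ with $A$ skew-symmetric. The derivative of $\ell$ along $XA$ vanishes by rotation invariance. Using (3.5) and $\Psi_M(X^{(k+1)})\le\Psi_M(Y^{(k)})$, we obtain

$$
\operatorname{dist}\big(0,\partial\ell(Y^{(k)},\mu^{(k)})\big)\le Cs_k,\qquad e_k\le\ell_k-\Psi^\star+Cs_k^2.
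$$

Let $k$ be large and $e_k>0$. If $\ell_k-\Psi^\star\ge e_k/2$, then (3.3) gives $C\varphi'(e_k/2)s_k\ge1$. Otherwise $e_k\le2Cs_k^2$. In both cases, the concave function $\psi(e)=C'(\varphi(e/2)+\sqrt e)$ satisfies $\psi'(e_k)s_k\ge1$ for a suitable constant $C'$. Hence

$$
s_k\le\psi'(e_k)s_k^2\le\psi(e_k)-\psi(e_{k+1}).
$$

If $e_k=0$, then $s_k=0$. Thus $\sum_ks_k<\infty$, and (3.5) proves convergence. ∎

## 4 Applications to CDFT models

### 4.1 The Kohn–Sham model and its Galerkin approximations

View $X(\boldsymbol r)$ as a $2\times N$ matrix, and let $\rho=|X|^2$ be the density. Let $W_j$ be multiplication by $w_j$. The energy is

$$
E(X)=\frac12\|\nabla X\|^2+\int V_{\rm ext}\rho+\frac12\mathcal D(\rho,\rho)+\int g(X),\qquad\mathcal D(\rho,\rho')=\iint\frac{\rho(\boldsymbol r)\rho'(\boldsymbol r')}{|\boldsymbol r-\boldsymbol r'|}.\tag{4.1}
$$

Here $V_{\rm ext}\le0$ is the Coulomb potential of finitely many point nuclei of total charge $Z$. The exchange-correlation term $g(U)$ is a function of the spin-density matrix $UU^\top$. We assume that $g$ is $C^1$, that $g(0)=0$, and that

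$$
|\nabla g(U)-\nabla g(U')|\le L_{\rm xc}\big(1+|U|^{2/3}+|U'|^{2/3}\big)|U-U'|.\tag{4.2}
$$

This holds for $g(U)=e(|U|^2)$ whenever $|e'(\rho)|+\rho|e''(\rho)|\le C(1+\rho^{1/3})$. It also holds for noncollinear Dirac exchange, a multiple of $\operatorname{Tr}(UU^\top)^{4/3}$. Indeed, its gradient applies a multiple of $s\mapsto s^{5/3}$ to the singular values, and such maps inherit the scalar Lipschitz constant in the Frobenius norm.

**Lemma 4.1.** *The energy (4.1) satisfies (A1) on every closed subspace of $H_0^1$, with constants polynomial in $R$, $N$, $Z$ and $L_{\rm xc}$. It satisfies (A3) with*

$$
\Gamma=C(1+L_{\rm xc})^2(N+Z+K)^2,
$$

*where $C$ is an absolute constant.*

The proof is in Appendix A. It matters that $\Gamma$ is independent of $X$. The sublevel set visited by the algorithm grows with $M$, so a bound valid only on that set would make the choice of $M$ circular.

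Fix nested finite-dimensional spaces $\mathcal V_1\subset\mathcal V_2\subset\cdots$ whose union is dense in $H^1_0(\Omega;\mathbb R^2)$.

**Lemma 4.2.** *Let $\lambda_\infty(\nu)$ be the bottom of the spectrum of $W(\nu)$. The following statements are equivalent.*

1. *The target $b$ lies in the interior of the attainable set.*
2. *$\nu\cdot b>N\lambda_\infty(\nu)$ for all unit vectors $\nu$.*
3. *$\mathcal V_n$ is a reservoir for all sufficiently large $n$.*
4. *Some subspace of $H_0^1$ is a reservoir.*

*Proof.* Every attainable $b'$ satisfies $\nu\cdot b'\ge N\lambda_\infty(\nu)$. Taking $b'=b-\varepsilon\nu$ shows that (1) implies (2).

For any $\varepsilon>0$, the spectral subspace of $W(\nu)$ for $[\lambda_\infty(\nu),\lambda_\infty(\nu)+\varepsilon]$ is nonzero. It is invariant under multiplication by indicator functions, since these commute with $W(\nu)$. Lebesgue measure has no atoms, so this subspace is infinite-dimensional. Approximating $N+m+1$ orthonormal vectors in it, we obtain from the min-max principle that

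$$
\lambda^{\mathcal V_n}_{N+m+1}(\nu)\longrightarrow\lambda_\infty(\nu).
$$

All these functions are $1$-Lipschitz in $\nu$, so the convergence is uniform on the unit sphere. Thus (2) implies (3), which implies (4).

Finally, a reservoir for $b$ is a reservoir for all nearby targets. These are attainable by Lemma 4.1 and Corollary 3.1. Hence (4) implies (1). ∎

The remaining ingredient is compactness.

**Lemma 4.3.** *Let $\Omega$ be bounded. Let $\mathcal U_k\subset H_0^1$ be closed subspaces whose $H^1$-orthogonal projections $\Pi_k$ converge strongly to the identity. Let $(Y_k,\mu_k)$ be $\varepsilon_k$-KKT pairs in $\mathcal U_k$, with $\varepsilon_k\to0$ and with bounded energies and multipliers. Then a subsequence converges strongly in $H^1\times\mathbb R^m$ to a KKT pair of (1.1).*

*Proof.* Along a subsequence, $\mu_k\to\mu$, and $Y_k\to X$ weakly in $H^1$ and strongly in $L^2$. Thus $X$ is feasible. For $D\in(H_0^1)^N$, set

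$$
D_k=\Pi_kD-Y_k(Y_k^\top\Pi_kD)\in\mathcal T_{Y_k}.
$$

These vectors are bounded in $H^1$. Hence

$$
\langle\nabla Y_k,\nabla D_k\rangle+\langle F(Y_k,\mu_k),D_k\rangle\longrightarrow0,\tag{4.3}
$$

where

$$
F(X,\mu)=2\big(V_{\rm ext}+\rho*|\cdot|^{-1}+W(\mu)\big)X+\nabla g(X).
$$

The sequence $F(Y_k,\mu_k)$ is bounded in $L^2$ by Hardy's inequality, (4.2) and the embedding $H_0^1\subset L^{10/3}$.

First take $D=X$. Then $D_k=X-Y_k+o(1)$ in $H^1$, and $D_k\to0$ in $L^2$. So (4.3) gives $\|\nabla Y_k\|\to\|\nabla X\|$, which proves strong convergence. Next take any $D\in\mathcal T_X$. Then $D_k\to D$ in $H^1$, and (4.3) gives $G(X,\mu)=0$. ∎

We can now state the main result.

**Theorem 4.1.** *Consider (1.1) with the energy (4.1) and arbitrary bounded weights. Let $b$ lie in the interior of the attainable set. Then $\mathcal R=\mathcal V_{n_0}$ is a reservoir for some $n_0$, and the following statements hold.*

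1. *Let $\mathcal V$ be any closed space with $\mathcal R\subset\mathcal V\subset H_0^1$. From every initial guess, the KKT residuals of Algorithm 1 tend to zero, and*
$$
|\mu^{(k)}|\le C(1+L_{\rm xc})^2(N+Z+K)^2/\gamma.
$$
*Stationarity $\varepsilon$ and feasibility $\varepsilon^2$ are reached within $\lceil C_0\varepsilon^{-2}\rceil$ iterations. The constant $C_0$ is bounded by a universal polynomial in $N$, $Z$, $K$, $L_{\rm xc}$, $1/\gamma$ and $|E(X^{(0)})|$.*

2. *In each such space, every local minimizer is a KKT point with a multiplier obeying the same bound. The optimal values in $\mathcal V_n$ converge to the infimum of (1.1).*

3. *Let $\Omega$ be bounded. For $\mathcal V=H_0^1$, the generated pairs are relatively compact in $H^1\times\mathbb R^m$, and all their accumulation points are KKT pairs of (1.1). The same holds for $\varepsilon_n$-KKT pairs computed by Algorithm 1 in $\mathcal V_n$, with $\varepsilon_n\to0$, from initial guesses with bounded energies.*

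*Proof.* Lemmas 4.1 and 4.2 verify Assumption 3.1 with constants independent of $\mathcal V$. Statement (1) is then Theorem 3.1, in which every constant is explicit.

The first part of (2) is Corollary 3.1. That corollary also identifies each optimal value with the infimum of one and the same function $\Psi_{M_*}$ over orthonormal tuples in the corresponding space. Any orthonormal tuple in $H_0^1$ is the limit of its orthonormalized projections onto $\mathcal V_n$. Continuity of $\Psi_{M_*}$ proves convergence of the values.

Statement (3) follows from Lemma 4.3 and the bound $E(Y^{(k)})\le\bar M\Theta_0$. ∎

*Remark 4.1.* Reservoirs are often explicit. Suppose that $m=1$, that $|b|<N$, and that a scalar weight with $|w|\le1$ equals $+1$ and $-1$ on two unit balls. Take $N+2$ Dirichlet eigenfunctions on each ball. Their span has margin $1-|b|/N$. The bounds in Theorem 4.1 are then uniform in the distance between the two fragments.

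### 4.2 Necessity of the condition on the target

**Theorem 4.2.** *Suppose that the weights are continuous scalar functions and that $1,w_1,\dots,w_m$ are linearly independent. If $b$ is not an interior point of the attainable set, then (1.1) has no KKT point. If $\Omega$ is also bounded, no sequence with bounded energies and multipliers has KKT residuals tending to zero.*

Linear independence only excludes constraints that are redundant or inconsistent, given the others and the particle number.

*Proof.* Suppose that $(X,\mu)$ is a KKT pair. By Lemma 4.2, some unit vector $\nu$ satisfies $\nu\cdot b\le N\lambda_\infty(\nu)$. With $w=\sum_j\nu_jw_j$, this reads

$$
\int(w-\inf w)\,\rho\le0.
$$

The function $w$ is continuous and nonconstant. Hence $X$ vanishes on a nonempty open set.

Stationarity gives $-\Delta X+F(X,\mu)=X\Sigma$ for a constant matrix $\Sigma$. Thus $X\in H^2_{\rm loc}$, and $X$ is locally bounded. On the connected set obtained by removing the nuclei from $\Omega$, it follows that $|\Delta X|\le C|X|$ locally. By unique continuation [2], a vector-valued $H^2_{\rm loc}$ function that satisfies this inequality on a connected open set and vanishes on an open subset is zero. This contradicts $X^\top X=I$.

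The last assertion follows from Lemma 4.3. ∎

### 4.3 Fixed basis sets and the double-loop method

Now consider (1.2) with arbitrary symmetric matrices $W_j$. As in [22], assume that $\nabla f$ is $L$-Lipschitz in the Frobenius norm, with $L>0$. Let $L_0$ bound $\|\nabla f\|_2$ on the rank-$p$ orthogonal projectors.

Condition (A1) is immediate. If $P$ and $P^\pm$ are the projectors of $X$ and $X^\pm(t)$, then

$$
P^\pm-P=t(vv^\top-xx^\top)\pm\sqrt{t(1-t)}\,(xv^\top+vx^\top),\qquad\|P^\pm-P\|_{\rm F}^2=2t.\tag{4.4}
$$

Averaging over the sign gives (A3) with $\Gamma=2L_0+L$.

In this setting, (A2) can be weakened to

$$
\lambda_{m+1}(W(\nu))+\dots+\lambda_{m+p}(W(\nu))<\nu\cdot b\qquad\text{for all }\nu\ne0.\tag{4.5}
$$

With $\lambda_1+\dots+\lambda_p$ on the left, this would be Slater's condition for the convex relaxation of the constraints. Under (4.5), choose $\gamma>0$ so that the two sides differ by at least $2p\gamma$ on the unit sphere. As before, $\gamma\le1$ and $|c(X)|\le2p$.

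**Modified $Y$-update.** Take $\mathcal R=\mathbb R^n$. When $c(X)\ne0$, compute $\kappa$ as in (2.3), with $\kappa=-\infty$ if (2.1) is infeasible. Let $\sigma=\|(I-P)W(\nu)P\|_2$. If $\kappa\ge\sigma$, perform the transfer step. Otherwise choose unit singular vectors $x=Xu$ and $v\perp\operatorname{Ran}X$ with $\langle v,W(\nu)x\rangle=-\sigma$. Set $Y=X^+(t)$, where $t\in[0,\frac12]$ solves

$$
2\sqrt{t(1-t)}=s:=\frac\sigma3\min\{1,|c(X)|\}.
$$

**Lemma 4.4.** *Under (4.5), the modified update satisfies (3.1).*

*Proof.* We first show that $\max\{\kappa,\sigma\}\ge\gamma$. Suppose that $\sigma<\gamma$, and write $W=W(\nu)$. Its block-diagonal part $W'=PWP+(I-P)W(I-P)$ satisfies $\|W-W'\|_2=\sigma$.

Let $\theta_1\le\dots\le\theta_p$ be the eigenvalues of $X^\top WX$. Their sum is at least $\nu\cdot b$. Hence, for some $i$,

$$
\theta_i\ge\lambda_{m+i}(W)+2\gamma\ge\lambda_{m+i}(W')+\gamma.
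$$

Thus $W'$ has at least $m+i$ eigenvalues not exceeding $\theta_i-\gamma$. At most $i-1$ of them belong to the occupied block. The unoccupied block therefore has an $(m+1)$-dimensional subspace on which the Rayleigh quotient of $W$ is at most $\theta_p-\gamma$. This subspace contains a unit vector orthogonal to all $W_jx$, so $\kappa\ge\gamma$.

If $\kappa\ge\sigma$, the rest of the proof of Lemma 3.1 applies. Otherwise $\gamma\le\sigma\le1$ and $t\le s^2/2$. With $c=c(X)$ and $z=(\langle v,W_jx\rangle)_j$, we have

$$
c(Y)=c+sz+t(a(v)-a(x)),\qquad|z|\le1,\qquad\nu\cdot z=-\sigma.
$$

Consequently,

$$
|c(Y)|\le|c|-s\sigma+\frac{s^2}{2|c|}+s^2\le|c|-\frac{s\sigma}2.
$$

This gives $\delta\ge\gamma^2|c|/(12p)$ and $t\le s\le2\delta/\gamma$. By (4.4), $E(Y)-E(X)\le L_0s+\Gamma t\le\Gamma s$. The three inequalities in (3.1) follow. ∎

**Double-loop update.** The descent step can be replaced by a level-shifted Wu–Van Voorhis step with a capped multiplier. With $P=YY^\top$ and $\alpha=4(L_0+M)+2L$, put

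$$
H(\mu)=\nabla f(P)+W(\mu)-\alpha P,\qquad\mu\in\operatorname*{argmax}_{|\mu|\le M}\Big\{\sum_{i=1}^p\lambda_i(H(\mu))-\mu\cdot b\Big\}.\tag{4.6}
$$

Let $X_{\rm new}$ be an orthonormal basis, closest to $Y$, of the lowest $p$-dimensional invariant subspace of $H(\mu)$.

**Theorem 4.3.** *Suppose that (4.5) holds, and use the modified $Y$-update. Then Corollary 3.1 and Theorem 3.1 hold for (1.2). The convergence and complexity statements remain valid, with another constant $C_0$, when (4.6) replaces the descent step. In that case, every inner problem is smooth and concave, with eigengap at least $\alpha/2$ throughout $|\mu|\le M$.*

*Proof.* Section 3 uses (A2) and (A3) only through (3.1). Lemma 4.4 therefore proves the first assertion.

Weyl's inequality gives an eigengap of at least $\alpha-2(L_0+M)\ge\alpha/2$. The objective in (4.6) is a minimum of affine functions, so it is concave. By the gap it is smooth, with gradient $c(X_{\rm new})$ at the maximizer. Hence $\mu\cdot c(X_{\rm new})=M|c(X_{\rm new})|$.

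Write $P'=X_{\rm new}X_{\rm new}^\top$. We have $\langle H(\mu),P'-P\rangle\le0$ and $-\langle P,P'-P\rangle=\frac12\|P'-P\|_{\rm F}^2$. Therefore

$$
\langle\nabla f(P),P'-P\rangle+\frac\alpha2\|P'-P\|_{\rm F}^2+M|c(X_{\rm new})|\le\mu\cdot c(Y)\le M|c(Y)|.
$$

Since $\alpha\ge2L$, it follows that

$$
\Psi_M(X_{\rm new})\le\Psi_M(Y)-\frac\alpha4\|P'-P\|_{\rm F}^2.
$$

As $H(\mu)$ commutes with $P'$ and $\|H(\mu)\|_2\le5\alpha/4$,

$$
\|G(Y,\mu)\|_{\rm F}=\sqrt2\,\|[H(\mu),P-P']\|_{\rm F}\le4\alpha\|P'-P\|_{\rm F}.
$$

Finally, $\|X_{\rm new}-Y\|_{\rm F}\le\|P'-P\|_{\rm F}$, because $1-\cos\theta\le\sin^2\theta$ for each principal angle $\theta$.

We have thus obtained (2.6) with $\eta=1/(32\alpha)$, as well as the step bound needed in (3.5). Since $M\le\bar M$, the shifts $\alpha$ are bounded, and the proof of Theorem 3.1 applies. ∎

When $|\mu|<M$, the point $X_{\rm new}$ is exactly feasible and the next $Y$-update does nothing. After the first iteration, the safeguards therefore act only when the cap is reached.

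### 4.4 Two examples

**Example 4.1 (separated fragments).** Let $m=1$, $W_1=\operatorname{diag}(I_l,-I_l)$, $l\ge p+2$ and $|b|<p$. Then $\mathbb R^{2l}$ is a reservoir with margin $1-|b|/p$, so Theorem 3.1 applies. This weight idealizes the water dimer test of [22], whose dimensions and target give the margin $18/19$.

Take $f(P)=\operatorname{Tr}(hP)$ with $h$ diagonal. If the columns of $X$ are coordinate vectors, then $J_X$ vanishes on $\mathcal T_X$.

- Let $b=p_1-p_2$, where $p_1+p_2=p$ are positive integers. Fill the lowest $p_1$ and $p_2$ levels of the two blocks. Choose $\mu$ to align the two highest filled levels of $h+\mu W_1$. The resulting point is a feasible ground state of $h+\mu W_1$, and hence a global minimizer. The LICQ fails there. So does any Lipschitz error bound, because $c$ has zero derivative there without vanishing identically nearby.
- Let $b\notin\mathbb Z$. Every coordinate frame is an infeasible critical point of $|c|^2$ and of every quadratic penalty function. From diagonal initial matrices, DASSP produces diagonal projectors as long as its eigengap assumption holds. Its violation then stays at least $\operatorname{dist}(b,\mathbb Z)$, for all parameter choices.

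**Example 4.2 (the shift must grow linearly).** Choose $l$ generic complex quadratic forms on $\mathbb C^l$. They have no common nonzero root. Complex symmetric matrices of corank at least $s$ form a cone of codimension $s(s+1)/2$. Hence every nonzero linear combination of these forms has corank less than $\sqrt{2l}$.

Their real and imaginary parts define $m=2l$ quadratic forms on $\mathbb R^{2l}$. The real part of a complex quadratic form of rank $k$ has $k$ negative eigenvalues. Thus each $W(\nu)$ with $\nu\neq0$ has more than $m/2-\sqrt m$ negative eigenvalues.

For $p=1$ and $b=0$, problem (1.2) is infeasible. Yet (4.5) holds if its shift $m$ is replaced by any nonnegative integer at most $m/2-\sqrt m-1$.

## 5 Conclusions

We have shown that an interior target suffices for computing KKT points of CDFT from any initial guess, with bounded multipliers and an iteration bound independent of the basis. For charge constraints, the condition is also necessary. In a fixed basis, the same transfer step makes the level-shifted double-loop method globally convergent.

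Several questions remain open. The guarantees concern KKT points and do not assert global optimality. On $\Omega=\mathbb R^3$, the complexity bound holds, but compactness of the continuum iterates requires further control at infinity, as in the existence theory of [1]. Gradient-corrected functionals are covered only in a fixed basis under the smoothness assumption of Section 4.3, and population matrices of very small rank may violate (4.5). Finally, we report no numerical experiments, so the practical efficiency of the algorithm remains to be tested.

## Appendix A. Estimates for the Kohn–Sham energy

We prove Lemma 4.1. Extend all functions by zero to $\mathbb R^3$. We use the Hardy and Sobolev inequalities in the forms

$$
\big\|\,|\cdot-\boldsymbol r|^{-1}u\big\|\le2\|\nabla u\|,\qquad\|u\|_{L^3}^2\le C\|u\|\|\nabla u\|,\qquad\|u\|_{L^{8/3}}^{8/3}\le C\|u\|^{5/3}\|\nabla u\|.
$$

**Verification of (A1).** Rotation invariance is clear. By Hardy's inequality, the one-body and Hartree terms are bounded quadratic and quartic forms on $H^1$. By (4.2) and Hölder's inequality,

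$$
\int|\nabla g(X)-\nabla g(X')|\,|D|\le L_{\rm xc}\Big(\|X-X'\|\|D\|+\big(\|X\|^{2/3}+\|X'\|^{2/3}\big)\|X-X'\|_{L^3}\|D\|_{L^3}\Big).
$$

Since $g$ is even, $\nabla g(0)=0$. Hence $E'$ is bounded and Lipschitz on balls, with polynomial constants.

Also $|g(U)|\le L_{\rm xc}(|U|^2+|U|^{8/3})$. On $\mathrm{St}$, therefore,

$$
E(X)\ge\tfrac12\|\nabla X\|^2-\big(2Z\sqrt N+CL_{\rm xc}N^{5/6}\big)\|\nabla X\|-L_{\rm xc}N.
$$

After adding a constant polynomial in $N$, $Z$ and $L_{\rm xc}$, the right-hand side is at least $\frac14\|X\|_{H^1}^2$.

**Verification of (A3).** By rotation invariance, we may take $x$ to be the first column of $X$. Put $k=\|\nabla x\|$. We bound the average of $E(X^\pm(t))-E(X)$ over the two signs, term by term.

*One-body term.* Let $h(u)=\frac12\|\nabla u\|^2+\int V_{\rm ext}|u|^2$. The average change is

$$
t\,(h(v)-h(x))\le t\big(\tfrac12K^2-\tfrac12k^2+2Zk\big).\tag{A.1}
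$$

*Hartree term.* The new densities are $\rho+t\xi\pm2\sqrt{t(1-t)}\,x\cdot v$, where $\xi=|v|^2-|x|^2$. The average change is

$$
t\,\mathcal D(\rho,\xi)+\tfrac12t^2\,\mathcal D(\xi,\xi)+2t(1-t)\,\mathcal D(x\cdot v,x\cdot v).
$$

Positivity of the kernel and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\mathcal D(\rho,|x|^2)&\ge\mathcal D(|x|^2,|x|^2),\\
\mathcal D(\xi,\xi)&\le\mathcal D(|x|^2,|x|^2)+\mathcal D(|v|^2,|v|^2),\\
\mathcal D(x\cdot v,x\cdot v)&\le\mathcal D(|x|^2,|v|^2).
\end{aligned}
$$

By Hardy's inequality, the Coulomb potential of $|v|^2$ is at most $2K$. So the average change is at most

$$
t\,\mathcal D\big(\rho+\tfrac12|v|^2+2|x|^2,\ |v|^2\big)\le(2N+5)Kt.\tag{A.2}
$$

*Exchange-correlation term.* Fix a point $\boldsymbol r$. The centered ball of radius $(\rho+|v|^2)^{1/2}$ in $\mathbb R^{2\times N}$ contains $X$, both $X^\pm(t)$, and the matrix obtained from $X$ by setting its first column to zero. On this ball, $\nabla g$ has Lipschitz constant at most

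$$
\omega=L_{\rm xc}\big(1+2(\rho+|v|^2)^{1/3}\big).
$$

The function $g$ is even in its first column. Its derivative in that column therefore vanishes when the column is zero, and has norm at most $\omega|x|$ at $X$.

The two increments of the first column have mean $(\sqrt{1-t}-1)x$, whose norm is at most $t|x|$. Their mean square is at most $t(|x|^2+|v|^2)$. Hence the average change of $g$ is at most $\frac32t\omega(|x|^2+|v|^2)$. For $u\in\{x,v\}$, Hölder's inequality gives

$$
\int(\rho+|v|^2)^{1/3}|u|^2\le(N+1)^{1/3}\|u\|_{L^3}^2\le CN^{1/3}\|\nabla u\|.
$$

The average change of the integral is thus at most

$$
CL_{\rm xc}\big(1+N^{1/3}(k+K)\big)t.\tag{A.3}
$$

In the sum of (A.1)–(A.3), the state $X$ enters only through

$$
-\tfrac12k^2+\big(2Z+CL_{\rm xc}N^{1/3}\big)k\le\tfrac12\big(2Z+CL_{\rm xc}N^{1/3}\big)^2.
$$

The smaller of the two energies is at most their average. This proves (A3) with the stated $\Gamma$. ∎

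## References

[1] A. Anantharaman and E. Cancès. Existence of minimizers for Kohn–Sham models in quantum chemistry. *Ann. Inst. H. Poincaré C*, 26, 2009.

[2] N. Aronszajn. A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. *J. Math. Pures Appl.*, 36, 1957.

[3] A. V. Arutyunov. *Optimality Conditions: Abnormal and Degenerate Problems*. Kluwer, 2000.

[4] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 18, 2007.

[5] J. Bolte, S. Sabach, and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, 146, 2014.

[6] N. Boumal, P.-A. Absil, and C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. *IMA J. Numer. Anal.*, 39, 2019.

[7] N. Boumal, V. Voroninski, and A. S. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.*, 73, 2020.

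[8] E. Cancès and C. Le Bris. On the convergence of SCF algorithms for the Hartree–Fock equations. *ESAIM: M2AN*, 34, 2000.

[9] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. *SIAM J. Optim.*, 21, 2011.

[10] D. Cifuentes and A. Moitra. Polynomial time guarantees for the Burer–Monteiro method. *NeurIPS*, 2022.

[11] P. H. Dederichs, S. Blügel, R. Zeller, and H. Akai. Ground states of constrained systems: application to cerium impurities. *Phys. Rev. Lett.*, 53, 1984.

[12] R. Fletcher. A model algorithm for composite nondifferentiable optimization problems. *Math. Programming Stud.*, 17, 1982.

[13] F. Goyens, A. Eftekhari, and N. Boumal. Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian. arXiv:2204.01448, 2022.

[14] F. Goyens and G. N. Grapiglia. Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints. arXiv:2601.02134, 2026.

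[15] B. Kaduk, T. Kowalczyk, and T. Van Voorhis. Constrained density functional theory. *Chem. Rev.*, 112, 2012.

[16] Z. Lai, L.-H. Lim, and T. Tang. Stiefel optimization is NP-hard. arXiv:2507.02839, 2025.

[17] A. Levitt. Convergence of gradient-based algorithms for the Hartree–Fock equations. *ESAIM: M2AN*, 46, 2012.

[18] C.-K. Li and Y.-T. Poon. The joint essential numerical range of operators: convexity and related results. *Studia Math.*, 194, 2009.

[19] P.-W. Ma and S. L. Dudarev. Constrained density functional for noncollinear magnetism. *Phys. Rev. B*, 91, 2015.

[20] D. D. O'Regan and G. Teobaldi. Optimization of constrained density functional theory. *Phys. Rev. B*, 94, 2016.

[21] V. R. Saunders and I. H. Hillier. A "level-shifting" method for converging closed shell Hartree–Fock wave functions. *Int. J. Quantum Chem.*, 7, 1973.

[22] Y. Su, Y. Hu, X. Liu, and G. Hu. A damped subspace splitting algorithm for constrained density functional theory. arXiv:2608.05682, 2026.

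[23] Q. Wu and T. Van Voorhis. Direct optimization method to study constrained systems within density-functional theory. *Phys. Rev. A*, 72, 2005.

[24] Y. Yang, B. Gao, and Y.-x. Yuan. Optimization over the intersection of manifolds. arXiv:2605.22736, 2026.
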